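\documentclass[12pt, a4paper]{article}

\usepackage{indentfirst}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}

\title{Approximately One-Switch Discount Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\noindent
{\bf Abstract.} Preferences have Bell's one-switch property if the ranking of two sequences of dated outcomes reverses at most once as both are postponed. Under discounted utility, the discount function must then be a sum of two exponentials or a linear times exponential. We determine what follows when the property holds only approximately. We assume discounted utility with a continuous discount function on $[0,\infty)$, measure reversals as a fraction of the undiscounted utility at stake, and compare discount functions in the uniform norm. The size of the largest double switch equals, up to a factor of $25$, the distance to the union of three families: the two known ones and the damped cosines. The third family cannot be omitted. If double switches have size at most $\eps$, the worst-case distance to an exactly one-switch discount function has order $1/\log^2(1/\eps)$. The same sharp rate holds for the $n$-switch property for each fixed $n\geq 1$, although the distance to an exponential polynomial of order at most $n+1$, with complex rates allowed, is at most $(2n+3)^2\eps$. The rate improves to $O(\eps)$ for $n=1$ under decreasing impatience, and for each $n$ when the discount function is a mixture of exponentials.

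\newpage

Bell \cite{bell} proposed the one-switch property as a minimal departure from stationarity. A decision-maker may change her ranking of two sequences of dated outcomes when both are postponed, but further postponement should not make her change it back. For discounted utility preferences the consequences are completely known. Bell found the sums of two exponentials, and Anchugina \cite{anchugina} completed the list by adding the linear times exponential functions. A qualitative condition thus selects a three-parameter model, which includes the double exponential discounting of McClure et al.\ \cite{mcclure}.

The proof in \cite{anchugina} uses the axiom with unlimited precision, by turning two exact indifferences into an exact difference equation. An experiment, or a decision-maker examining her own preferences, can at best exclude double switches of noticeable size. The characterisation supports the use of these functional forms only to the extent that it survives this weakening. This paper determines how much of it survives.

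We keep discounted utility, with a continuous discount function $D$ on $[0,\infty)$. Let $\rho_n(D)$ be the largest utility margin with which a pair of sequences can switch $n+1$ times, per unit of undiscounted utility at stake. Distances are uniform. There are three main results.

First, $\rho_1(D)$ equals, up to a factor of $25$, the distance from $D$ to the functions
\[
ae^{-rt}+be^{-st},\qquad (a+bt)e^{-rt},\qquad (a\cos\omega t+b\sin\omega t)e^{-rt},
\]
where $a,b\in\R$ and $r,s,\omega>0$ (Theorem \ref{thm:three}). So the approximate property admits a third family, the damped cosines. For general $n$, the distance from $D$ to the exponential polynomials of order at most $n+1$, with complex rates allowed, is at most $(2n+3)^2\rho_n(D)$ (Proposition \ref{prop:linear}). No smoothness and no bound on the rate of time preference is needed.

Second, the exact characterisation is only logarithmically stable. For each fixed $n\geq1$, the greatest distance from a discount function with $\rho_n(D)\leq\eps$ to the exactly $n$-switch discount functions lies between two positive multiples of
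\[
\frac{1}{\log^2(1/\eps)},\qquad 0<\eps\leq\tfrac12
\]
(Theorem \ref{thm:sharp}). For $n=0$, which is stationarity, it is at most $18\eps$. For $n=1$ the slow rate is attained next to the linear times exponential functions, and with strictly increasing impatience.

Third, the direction of impatience matters. Under decreasing impatience, the distance to the one-switch discount functions is at most a constant times $\rho_1(D)$. If $D$ is a mixture of exponentials, as hyperbolic discount functions are, then it is within $2(2n+3)^2\rho_n(D)$ of a mixture of at most $n+1$ exponentials (Theorem \ref{thm:DI}).

The closest work in decision theory is that of Chambers and Echenique \cite{ce}. They show that several approximate axioms give approximate representations. In the temporal setting they relax stationarity for dated rewards, with different measures of error. The results on switches that we know of, including those of \cite{abbas, anchugina, bell}, concern exact conditions. In analysis, Shulman \cite{shulman96, shulman13} studies functions whose translates stay near a finite-dimensional space, and the Adamyan--Arov--Krein theorem \cite{aak} describes approximation by exponential polynomials in the norm of the associated Hankel operator. Our starting device, the Borsuk--Ulam theorem applied to a sphere of Blaschke products, is due to Fisher and Micchelli \cite{fm}; see also \cite{bs} for its use with Hankel operators. We use it to produce preference reversals. Other borrowed tools are credited where they appear.

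Section \ref{sec:prelim} fixes the setting. Section \ref{sec:approx} defines the size of a switch and proves the representation by three families. Section \ref{sec:exact} finds the sharp distance to the exact models and gives a consequence for utility of wealth. Section \ref{sec:DI} treats decreasing impatience, and Section \ref{sec:disc} concludes.

\section{Preliminaries}\label{sec:prelim}

Dates and outcomes belong to $\R_+=[0,\infty)$. An alternative $({\bf x},{\bf t})$ delivers finitely many outcomes $x_i$ at distinct dates $t_i$. Preferences are assumed to have a {\em discounted utility (DU) representation}
\[
U({\bf x},{\bf t})=\sum_i D(t_i)u(x_i),
\]
where $u$ is continuous and strictly increasing with $u(0)=0$. A {\em discount function} $D$ is continuous and strictly decreasing, with $D(0)=1$ and $D(t)\to0$ as $t\to\infty$.\footnote{Continuity cannot be dropped. If $D(0)=1$ and $D(t)=be^{-t}$ for $t>0$, where $0<b<1$, then there are no strict double switches, but $D$ is at distance at least $(1-b)/2$ from every continuous function.}

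Let $C_0$ be the space of real continuous functions on $\R_+$ that vanish at infinity. We write $\|f\|=\sup_{t\geq0}|f(t)|$, and $d(f,\mathcal F)$ for the corresponding distance to a set $\mathcal F$. For a finite signed measure $\mu$ on $\R_+$, with total variation $\|\mu\|$, put
\[
f_\mu(\sigma)=\int f(t+\sigma)\,d\mu(t).
\]
Two alternatives $({\bf x},{\bf t})$ and $({\bf y},{\bf s})$ determine the measure
\[
\mu=\sum_i u(x_i)\delta_{t_i}-\sum_j u(y_j)\delta_{s_j},
\]
where $\delta_t$ is the unit mass at $t$. Their utility difference after a common delay $\sigma$ is $D_\mu(\sigma)$, and $\|\mu\|$ is the {\em undiscounted utility at stake}. Up to a positive multiple, every finitely supported signed measure arises in this way.

We say that $D$ has the {\em $n$-switch property} if each such $D_\mu$ either vanishes identically or has at most $n$ zeros. It has the {\em weak $n$-switch property} if no such $D_\mu$ takes strictly alternating signs at $n+2$ increasing delays.

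A {\em rate list} $\Lambda=(\lambda_1,\dots,\lambda_m)$ is a possibly empty list of complex numbers with positive real parts that is closed under conjugation, counting multiplicities. With $\partial=d/dt$, let $E(\Lambda)$ be the space of real solutions of
\[
(\partial+\lambda_1)\cdots(\partial+\lambda_m)g=0.
\]
Their Laplace transforms are the real rational functions $N(z)/\prod_j(z+\lambda_j)$ with $\deg N<m$. We use three classes of functions:
\begin{itemize}
\item $\cE_k$ is the union of the spaces $E(\Lambda)$ over rate lists of length at most $k$;
\item $\cR_k$ is the same union over real rate lists;
\item $\cS_n$ is the set of discount functions in $\cR_{n+1}$.
\end{itemize}
For real $\lambda$, the function $(\partial+\lambda)g=e^{-\lambda t}(e^{\lambda t}g)'$ vanishes between any two zeros of $g$. Hence a nonzero member of $\cR_k$ has at most $k-1$ zeros, and every member of $\cS_n$ has the $n$-switch property. Corollary \ref{cor:exact} recovers the converse. The class $\cS_1$ is the list of Bell and Anchugina, and $\cE_2$ consists of the three families displayed in the introduction.

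Whenever $n$ and $k$ occur together, $k=n+1$. The letters $C$ and $c$ denote positive constants that depend only on $k$ and may change between occurrences.

\section{The approximate one-switch property}\label{sec:approx}

\subsection{The size of a switch}

\begin{definition}
For a bounded continuous function $f$ on $\R_+$ and $n\geq0$, let
\[
\rho_n(f)=\sup\ \min_{0\leq i\leq n+1}(-1)^if_\mu(\sigma_i).
\]
The supremum is over finitely supported $\mu$ with $\|\mu\|\leq1$ and delays $0\leq\sigma_0<\dots<\sigma_{n+1}$. We call the minimum the {\em margin} of $\mu$ at these delays.
\end{definition}

Thus $\rho_1(D)\leq\eps$ says that in any double switch, at least one of the three strict preferences is worth no more than a fraction $\eps$ of the utility at stake. The weak $n$-switch property is the condition $\rho_n(D)=0$.

\begin{lemma}\label{lem:basic}
Let $f$ and $g$ be bounded and continuous.
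\begin{enumerate}[(a)]
\item The value of $\rho_n(f)$ is unchanged if all signed measures with $\|\mu\|\leq1$ are allowed, or only those with at most $n+2$ atoms and no other mass.
\item $|\rho_n(f)-\rho_n(g)|\leq\|f-g\|$. In particular, $\rho_n(f)\leq d(f,\cR_{n+1})$.
\item $\rho_n(f_\mu)\leq\|\mu\|\rho_n(f)$ for every finite signed measure $\mu$.
\item $\rho_n(e^{-rt}f)\leq\rho_n(f)$ for $r>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix the delays. By discarding a tail of $\mu$ and moving its mass to a fine grid, we approximate the numbers $f_\mu(\sigma_i)$ without increasing $\|\mu\|$. If more than $n+2$ atoms $t_j$ remain, the vectors $(f(t_j+\sigma_i))_i$ are linearly dependent. Move the masses along this dependence, in a direction in which $\|\mu\|$ does not increase, until one of them vanishes. Then repeat.

(b) Use $\|f_\mu-g_\mu\|\leq\|\mu\|\|f-g\|$, and the fact that $\rho_n$ vanishes on $\cR_{n+1}$.

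(c) This follows from (a), since $(f_\mu)_\nu=f_{\mu*\nu}$.

(d) We have $(e^{-rt}f)_\mu(\sigma)=e^{-r\sigma}f_{\mu'}(\sigma)$, where $d\mu'=e^{-rt}d\mu$. A positive margin of $\mu$ for $e^{-rt}f$ is therefore at most the margin of $\mu'$ for $f$.
\end{proof}

By part (a), pairs of sequences that involve only three dates suffice to determine $\rho_1(D)$.

\subsection{Test measures}

The proof in \cite{anchugina} tests the axiom on equally spaced dates. Such a test has a fixed time scale, whereas $D$ may vary on many unknown scales. We replace it by a family of tests that covers all scales with one bound.

For a rate list $\Lambda=(\lambda_1,\dots,\lambda_m)$, let $\beta_\Lambda$ be the convolution of the measures $\delta_0-2\lambda_je^{-\lambda_jt}dt$. It is a real measure with Laplace transform
\[
B_\Lambda(z)=\prod_{j=1}^m\frac{z-\lambda_j}{z+\lambda_j}=\prod_{j=1}^m\frac{z-\bar\lambda_j}{z+\lambda_j}.
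\]
This is a Blaschke product for the right half-plane, and it has modulus one on the imaginary axis. We abbreviate $f_{\beta_\Lambda}$ to $f_\Lambda$.

Part (a) of the next lemma is an instance of a known bound for impulse responses \cite{boyd, glover}. We include its short proof.

\begin{lemma}\label{lem:test}
Let $\Lambda$ be a rate list of length $m$.
\begin{enumerate}[(a)]
\item $\|\beta_\Lambda\|\leq2m+1$.
\item For every $f\in C_0$ there is $g\in E(\Lambda)$ with $\|f-g\|\leq(2m+1)\|f_\Lambda\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $\beta_\Lambda=\delta_0+b(t)dt$ and $B_j(z)=(z-\bar\lambda_j)/(z+\lambda_j)$. The Laplace transform of $b(s+t)$ in both variables is $(B_\Lambda(z)-B_\Lambda(w))/(w-z)$. By telescoping, this equals
\[
-\sum_{j=1}^m\Bigl(\frac{\sqrt{2\re\lambda_j}}{z+\lambda_j}\prod_{i<j}B_i(z)\Bigr)
\Bigl(\frac{\sqrt{2\re\lambda_j}}{w+\lambda_j}\prod_{i>j}B_i(w)\Bigr).
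\]
By Plancherel's theorem, each bracket is the transform of a continuous function of norm one in $L^2(\R_+)$. So $b(s+t)=-\sum_j v_j(s)\tilde v_j(t)$ for such functions $v_j,\tilde v_j$. Setting $s=t$ and applying the Cauchy--Schwarz inequality gives
\[
\int_0^\infty|b(t)|\,dt=2\int_0^\infty|b(2s)|\,ds\leq2m.
\]

(b) Extend $h=f_\Lambda$ by zero to negative arguments, and put $F=\beta_\Lambda*h$. Then $F$ is continuous on $\R_+$ and $\|F\|\leq(2m+1)\|h\|$. The convolution of $\beta_\Lambda$ with its reflection has Fourier transform $|B_\Lambda(iy)|^2=1$, so it equals $\delta_0$. Hence
\[
F_\Lambda(\sigma)=\iint h(\sigma+t-s)\,d\beta_\Lambda(s)\,d\beta_\Lambda(t)=h(\sigma).
\]
Thus $g=f-F$ satisfies $g_\Lambda=0$.

For a single factor $\mu=\delta_0-2\lambda e^{-\lambda t}dt$ and any bounded continuous $q$, differentiation gives $(\partial-\lambda)q_\mu=(\partial+\lambda)q$ in the sense of distributions on $(0,\infty)$. Applying this to each factor, we obtain
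\[
\prod_j(\partial+\lambda_j)\,g=\prod_j(\partial-\lambda_j)\,g_\Lambda=0.
\]
Distributional solutions of this equation are classical, so $g\in E(\Lambda)$.
\end{proof}

We next arrange the test measures on a sphere, using Schur's parametrisation of Blaschke products. Let $Q$ be the boundary of the cube $[-1,1]^{k+1}$.

\begin{lemma}\label{lem:sphere}
There are measures $\beta^\gamma$, $\gamma\in Q$, each of the form $\pm\beta_\Lambda$ with $\Lambda$ of length at most $k$, such that $\gamma\mapsto f_{\beta^\gamma}$ is an odd continuous map from $Q$ to $C_0$ for every $f\in C_0$.
\end{lemma}

\begin{proof}
For $\re z>0$ put $\zeta=(z-1)/(z+1)$, so that $|\zeta|<1$. Given $\gamma=(\gamma_0,\dots,\gamma_k)$, define
\[
F_{k+1}=0,\qquad F_j=\frac{\gamma_j+\zeta F_{j+1}}{1+\gamma_j\zeta F_{j+1}}\quad(j=k,\dots,0).
\]
Inductively $|F_j|\leq1$, so no denominator vanishes. For fixed $z$, the value $F_0(z)$ is continuous and odd in $\gamma$.

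Let $j$ be the first index with $|\gamma_j|=1$. Then $F_j$ is the constant $\gamma_j$. Each of the remaining $j$ steps multiplies by $\zeta$ and applies a real automorphism of the unit disc. So $F_0$ is a Blaschke product of degree $j\leq k$ with real coefficients. That is, $F_0=\pm B_\Lambda$, where $\Lambda$ lists its zeros. Put $\beta^\gamma=\pm\beta_\Lambda$ accordingly.

If $f(t)=e^{-zt}$ with $z>0$, then $f_{\beta^\gamma}=F_0(z)f$, which is odd and continuous in $\gamma$. These functions span a dense subspace of $C_0$. The uniform bound $\|\beta^\gamma\|\leq2k+1$ extends both properties to all of $C_0$.
\end{proof}

\subsection{Representation of approximately one-switch preferences}

The main step shows that if every test measure produces a large utility difference at some delay, then one of them produces many large switches. This is a form of Ky Fan's alternation principle \cite{fan}. We derive it directly from the Borsuk--Ulam theorem, which says that every odd continuous map $Q\to\R^k$ has a zero.

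\begin{proposition}\label{prop:linear}
Let $f\in C_0$ and $n\geq0$. There is a rate list $\Lambda$ of length at most $n+1$ with
\begin{equation}\label{eq:annihilate}
\|f_\Lambda\|\leq(2n+3)\rho_n(f).
\end{equation}
Consequently some $g\in\cE_{n+1}$ satisfies $\|f-g\|\leq(2n+3)^2\rho_n(f)$.
\end{proposition}

\begin{proof}
Put $\eta=(2k+1)\rho_n(f)$ and $\chi(x)=\operatorname{sign}(x)\max\{|x|-\eta,0\}$. The map $Q\to\R^k$ with coordinates
\[
\gamma\mapsto\int_0^\infty\sigma^je^{-\sigma}\chi\bigl(f_{\beta^\gamma}(\sigma)\bigr)\,d\sigma,\qquad j=0,\dots,n,
\]
is odd and continuous. Let $\gamma$ be a zero, and put $h=\chi\circ f_{\beta^\gamma}$.

Suppose that $h$ takes strictly alternating signs at $n+2$ points. Then $f_{\beta^\gamma}$ alternates at these points with modulus greater than $\eta$. One of the measures $\pm\beta^\gamma/(2k+1)$ has margin greater than $\rho_n(f)$, contrary to Lemma \ref{lem:basic}(a).

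So $h$ changes sign at most $n$ times, and there is a nonzero polynomial $P$ of degree at most $n$ with $Ph\geq0$. By the choice of $\gamma$, we have $\int P(\sigma)h(\sigma)e^{-\sigma}d\sigma=0$. Hence $h=0$, which is \eqref{eq:annihilate}. The last assertion follows from Lemma \ref{lem:test}(b).
\end{proof}

The constant must grow at least linearly in $n$. Indeed, if $D$ is a discount function and $\|\mu\|\leq1$, then $D_\mu$ has total variation at most one and vanishes at infinity. Hence $\rho_n(D)\leq1/(2n+3)$. On the other hand, let discount functions $D_j$ converge almost everywhere to the indicator of $[0,1]$. A weak$^*$ limit of a bounded sequence in $\cE_k$ still solves a nontrivial linear differential equation with constant coefficients, so it is continuous. It follows that $\liminf_j d(D_j,\cE_k)\geq1/2$.

For one switch, the estimate has a converse.

\begin{theorem}\label{thm:three}
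Every discount function $D$ satisfies
\[
\rho_1(D)\ \leq\ d(D,\cE_2)\ \leq\ 25\,\rho_1(D).
\]
\end{theorem}

\begin{proof}
The second inequality is Proposition \ref{prop:linear}. For the first, let $g\in\cE_2$ and $\eta=\|D-g\|$. If $g\in\cR_2$, then $\rho_1(D)\leq\eta$ by Lemma \ref{lem:basic}(b).

Otherwise $g\in E(r+i\omega,r-i\omega)$ with $\omega>0$. Suppose that some $\mu$ with $\|\mu\|\leq1$ has margin greater than $\eta$ for $D$ at $\sigma_0<\sigma_1<\sigma_2$. Then $g_\mu$ also alternates in sign at these points. It is a damped cosine of frequency $\omega$, so its zeros are $\pi/\omega$ apart, and $\sigma_2>\pi/\omega$. But $g$ has a zero $t_0\in[0,\pi/\omega]$, and $D$ is decreasing. Therefore
\[
|D_\mu(\sigma_2)|\leq D(\sigma_2)\leq D(t_0)\leq\eta,
\]
a contradiction.
\end{proof}

The same tests give a uniform stability bound for the Levi-Civita functional equation, whose approximate solutions are studied in \cite{shulman96, shulman13}.

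\begin{corollary}
Let $f\in C_0$. Suppose that $|f(s+t)-\sum_{j=1}^ka_j(s)b_j(t)|\leq\eps$ for all $s,t\geq0$, where $a_j,b_j$ are arbitrary real functions. Then $d(f,\cE_k)\leq(2k+1)^2\eps$.
\end{corollary}

\begin{proof}
Let $W$ be the space of bounded functions in the span of the $b_j$. Every translate of $f$ is within $\eps$ of $W$, so $d(f_{\beta^\gamma},W)\leq(2k+1)\eps$. Fix $\eta>(2k+1)\eps$. A partition of unity gives a continuous map $w\colon Q\to W$ with $\|f_{\beta^\gamma}-w(\gamma)\|<\eta$. Replacing it by $(w(\gamma)-w(-\gamma))/2$, we may take it to be odd. Since $\dim W\leq k$, it has a zero, and there $\|f_{\beta^\gamma}\|<\eta$. Now apply Lemma \ref{lem:test}(b).
\end{proof}

\section{Distance to the exact models}\label{sec:exact}

For $n=0$, Proposition \ref{prop:linear} gives $\|D-ae^{-rt}\|\leq9\rho_0(D)$ for some $a$ and $r>0$. Evaluating at $t=0$ bounds $|a-1|$, so
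\begin{equation}\label{eq:zero}
d(D,\cS_0)\leq18\rho_0(D).
\end{equation}
For $n\geq1$ the approximating function may have complex rates, and it need not be monotone. This section finds the cost of removing both defects.

\subsection{Instability at the linear times exponential}

A linear times exponential function has a double rate. If the rate splits into $1\pm i\omega$, the function moves by an amount of order $\omega^2$. The new double switches, however, require delays of at least $\pi/\omega$, where all discounted utilities are exponentially small.

\begin{proposition}\label{prop:lower}
Let $n\geq1$. For all sufficiently small $\omega>0$ there is a discount function $D$ with
\[
\rho_n(D)\leq e^{-1/\omega}\qquad\text{and}\qquad d(D,\cR_{n+1})\geq c\,\omega^2.
\]
For $n=1$ it can be chosen strictly log-concave.
\end{proposition}

\begin{proof}
Let $0<\omega\leq1$, and put
\[
G(t)=e^{-t}\Bigl(\cos\omega t+\frac{\sin\omega t}{\omega}\Bigr),\qquad \tau=\frac{\pi}{2\omega}.
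\]
We have $G'(t)=-(1+\omega^2)e^{-t}\sin(\omega t)/\omega$. On $[0,\tau]$ the function $G$ is positive, strictly decreasing and strictly log-concave. Let $H=G$ on this interval, and let
\[
H(t)=G(\tau)\exp\bigl(-(1+\omega^2)(t-\tau)-(t-\tau)^2\bigr)\qquad(t\geq\tau).
\]
The derivatives agree at $\tau$, so $H$ is a strictly log-concave discount function. Define
\[
D=\frac1n\Bigl(H+\sum_{j=2}^ne^{-jt}\Bigr),\qquad g=\frac1n\Bigl(G+\sum_{j=2}^ne^{-jt}\Bigr).
\]
Both $\|D-g\|$ and $D(\tau)$ are at most $\eta=(1+2/\omega)e^{-\tau}$. For small $\omega$ we have $\eta\leq e^{-1/\omega}$.

{\em The switches.} Suppose that some $\mu$ with $\|\mu\|\leq1$ has margin greater than $\eta$ for $D$ at $\sigma_0<\dots<\sigma_{n+1}$. Then $g_\mu$ is nonzero and has at least $n+1$ zeros in $[0,\sigma_{n+1}]$. By Rolle's theorem, $h=\prod_{j=2}^n(\partial+j)g_\mu$ has at least two zeros there. Also $h\neq0$, since $g_\mu$ has too many zeros to belong to $\cR_{n-1}$. As $h\in E(1+i\omega,1-i\omega)$, it follows that $\sigma_{n+1}\geq\pi/\omega$. Then $|D_\mu(\sigma_{n+1})|\leq D(\tau)\leq\eta$, a contradiction. Thus $\rho_n(D)\leq\eta$.

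{\em The distance.} Sample functions at $t=0,1,\dots,2k-1$. For small $\omega$ the samples of $D$ and $g$ agree. As $\omega\to0$ they converge to the sample vector $v^0$ of
\[
\frac1n\Bigl((1+t)e^{-t}+\sum_{j=2}^ne^{-jt}\Bigr).
\]
On the nonnegative integers this function satisfies a linear recurrence of minimal order $k$. So the matrix $(v^0_{i+j})_{0\leq i,j<k}$ is nonsingular. For $v$ near $v^0$, the equations
\[
v_{i+k}+\sum_{j<k}a_jv_{i+j}=0\qquad(0\leq i<k)
\]
therefore determine a polynomial $P_v(z)=z^k+\sum_{j<k}a_jz^j$ that depends smoothly on $v$. Its discriminant is Lipschitz on a fixed ball around $v^0$.

If $v$ lies in this ball and samples a member of $\cR_k$, then $P_v$ has only real roots, and its discriminant is nonnegative. For the samples of $D$, the roots are $e^{-1\pm i\omega},e^{-2},\dots,e^{-n}$. The discriminant is then $-4e^{-2}\sin^2\omega$ times a factor with a positive limit. So the samples of $D$ are at distance at least $c\omega^2$ from those of every member of $\cR_k$.
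\end{proof}

\subsection{Passing to real rates}

To prove a matching upper bound, we first delete the rates that oscillate quickly. They would cause large switches if they carried much weight. We then move the other rates to the real axis.

\begin{lemma}\label{lem:delete}
Let $f\in C_0$, and let $\Lambda$ be a rate list of length at most $k$. Let $\Lambda'$ result from deleting a pair $r\pm i\omega$ with $\omega>0$. If $\eta\geq\|f_\Lambda\|$ and $\eta\geq(2k+1)\rho_n(f)$, then
\[
\|f_{\Lambda'}\|\leq11\,e^{k\pi r/\omega}\,\eta.
\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:test}(b) to $f_{\Lambda'}$ and the deleted pair. It gives $h\in E(r+i\omega,r-i\omega)$ with $\|f_{\Lambda'}-h\|\leq5\eta$. By Lemma \ref{lem:basic}(b) and (c), $\rho_n(h)\leq6\eta$.

We have $h(t+\pi/\omega)=-e^{-\pi r/\omega}h(t)$. Take $\mu=\pm\delta_0$ and $k+1$ delays spaced $\pi/\omega$ apart, starting at a point where $|h|$ is largest. This shows that $\rho_n(h)\geq e^{-k\pi r/\omega}\|h\|$. Hence $\|f_{\Lambda'}\|\leq5\eta+6e^{k\pi r/\omega}\eta$.
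\end{proof}

The case $\eta=0$ recovers the exact classification. This is essentially due to Bell \cite{bell}, as completed by Anchugina \cite{anchugina}. The argument also shows that the weak and strong properties coincide for continuous discount functions, without the mixture structure used for that purpose in \cite{anchugina}.

\begin{corollary}\label{cor:exact}
For a discount function $D$, the weak $n$-switch property, the $n$-switch property and membership of $\cS_n$ are equivalent.
\end{corollary}

\begin{proof}
If $\rho_n(D)=0$, Proposition \ref{prop:linear} gives a list of length at most $k$ with $D_\Lambda=0$. By Lemma \ref{lem:delete} we may delete all its nonreal rates. Lemma \ref{lem:test}(b) then gives $D\in\cR_k$. The other implications are immediate from Section \ref{sec:prelim}.
\end{proof}

We say that $g$ {\em rises by at most} $\eta$ if $g(t)-g(s)\leq\eta$ whenever $s\leq t$.

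\begin{lemma}\label{lem:real}
Let $D$ be a discount function with $\rho_n(D)\leq e^{-L}$. If $L$ is large enough in terms of $k$, there is $g\in\cR_k$ that rises by at most $e^{-L/3}$ and satisfies $\|D-g\|\leq C/L^2$.
\end{lemma}

\begin{proof}
Start with the list in Proposition \ref{prop:linear} and with $\eta=(2k+1)e^{-L}$. Delete, one at a time, all pairs $r\pm i\omega$ with $\omega/r\geq\pi k^2/L$. By Lemma \ref{lem:delete}, each deletion multiplies the bound $\eta$ by at most $11e^{L/k}$. There are at most $k/2$ deletions. For the remaining list $\Lambda$, Lemma \ref{lem:test}(b) therefore gives $h\in E(\Lambda)$ with
\[
\|D-h\|\leq Ce^{-L/2}.
\]

Let $\kappa$ be the convolution of the measures $\delta_0+\omega^2te^{-rt}dt$ over the nonreal pairs $r\pm i\omega$ that remain. Then $\kappa-\delta_0$ is nonnegative, and its mass is
\[
\prod(1+\omega^2/r^2)-1\leq C/L^2.
\]
Define $Kf(t)=\int f(\max\{t-s,0\})\,d\kappa(s)$ and put $g=Kh$. Then $\|g-h\|\leq C/L^2$, which gives the required distance. The function $KD$ is nonincreasing and $\|g-KD\|\leq Ce^{-L/2}$. So $g$ rises by at most $e^{-L/3}$ for large $L$.

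Finally, $g'=\kappa*h'$, and the Laplace transform of $\kappa$ is
\[
\prod\frac{(z+r)^2+\omega^2}{(z+r)^2}.
\]
Hence $g'\in E(\tilde\Lambda)$, where $\tilde\Lambda$ has $r,r$ in place of each pair $r\pm i\omega$. Since $g$ vanishes at infinity, $g\in E(\tilde\Lambda)\subset\cR_k$.
\end{proof}

\subsection{Restoring monotonicity}

We must now make $g$ monotone at a cost of order $1/L^2$, without increasing the number of rates. The estimates must be uniform in the rates, which may be nearly equal or very far apart.

Fix a real list $\Lambda$ with $0<\lambda_1\leq\dots\leq\lambda_k$. Let $\phi_j$ be the density of a sum of independent exponential random variables with rates $\lambda_j,\dots,\lambda_k$. Its Laplace transform is
\[
\hat\phi_j(z)=\prod_{i\geq j}\frac{\lambda_i}{z+\lambda_i}.
\]
So $\phi_j,\dots,\phi_k$ form a basis of $E(\lambda_j,\dots,\lambda_k)$. This basis is standard in the theory of phase-type distributions \cite{cumani}.

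\begin{lemma}\label{lem:basis}
Let $g\in E(\Lambda)$ and write $-g'=\sum_jc_j\phi_j$.
\begin{enumerate}[(a)]
\item $\|g'\|\leq C\lambda_k\|g\|$.
\item $|c_j|\leq C\|g\|$ for all $j$, and $|g(t)|\leq C\|g\|/(\lambda_1t)$ for $t>0$.
\item For $j<k$ the ratio $\phi_j/\phi_{j+1}$ is nondecreasing on $(0,\infty)$, and
\[
\frac{\phi_j(t)}{\phi_{j+1}(t)}\geq\lambda_j\Bigl(\frac tk+(\lambda_{j+1}-\lambda_j)\frac{t^2}{k^2}\Bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) This is a weak form of Newman's inequality \cite{newman}. It is trivial for $k=1$. For $k\geq2$, rescale time so that $\lambda_k=1$. Regard $\max_{[0,1]}|g|$ as a function of the rates in $[0,1]^k$ and of the initial vector $(g(0),\dots,g^{(k-1)}(0))$ on the unit sphere. It is continuous and positive on this compact set, so it has a positive minimum. Thus $|g'(0)|\leq C\|g\|$. Apply this to the translates of $g$.

(b) At $t=0$ only $\phi_k$ is nonzero, so $|c_k|=|g'(0)|/\lambda_k\leq C\|g\|$. The operator $1+\partial/\lambda_k$ annihilates $\phi_k$. It maps $\phi_1,\dots,\phi_{k-1}$ to the corresponding densities for the list without $\lambda_k$. Since $\|g+g'/\lambda_k\|\leq C\|g\|$, induction bounds the other coefficients. Finally, $g(t)=\sum_jc_j\int_t^\infty\phi_j$, and each integral is at most $k/(\lambda_1t)$ by Markov's inequality.

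(c) We have
\begin{equation}\label{eq:ratio}
\frac{\phi_j(t)}{\phi_{j+1}(t)}=\int_0^t\lambda_je^{-\lambda_js}\,\frac{\phi_{j+1}(t-s)}{\phi_{j+1}(t)}\,ds.
\end{equation}
The density $\phi_{j+1}$ is log-concave, being a convolution of log-concave densities. So the integrand, and hence the ratio, is nondecreasing in $t$.

Put $m=k-j-1$. By the convolution formula, $\phi_{j+1}(t)$ is a constant times $t^m$ times a fixed mixture of functions $e^{-\lambda t}$, where $\lambda$ runs over convex combinations of $\lambda_{j+1},\dots,\lambda_k$. Hence $t^{-m}e^{\lambda_{j+1}t}\phi_{j+1}(t)$ is nonincreasing. With $\theta=\lambda_{j+1}-\lambda_j$, the integral in \eqref{eq:ratio} is therefore at least
\[
\lambda_j\int_0^t\Bigl(1-\frac st\Bigr)^m(1+\theta s)\,ds
=\lambda_j\Bigl(\frac{t}{m+1}+\frac{\theta t^2}{(m+1)(m+2)}\Bigr).
\]
The bound follows because $m+2\leq k$.
\end{proof}

The next lemma repairs a function that fails to be monotone only at late dates. To reach the error $1/T^2$ we allow one rate to move.

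\begin{lemma}\label{lem:tail}
Let $k\geq2$, $\lambda_1=1$ and $T\geq k$. If $g\in E(\Lambda)$ is nonincreasing on $[0,T]$, there is a nonincreasing $\tilde g\in\cR_k$ with $\|g-\tilde g\|\leq C\|g\|/T^2$.
\end{lemma}

\begin{proof}
Write $p=-g'=\sum_jc_j\phi_j$, and let $\alpha=\phi_2(T)/\phi_1(T)$. By Lemma \ref{lem:basis}(c),
\begin{equation}\label{eq:alpha}
\alpha\leq k/T,\qquad \alpha(\lambda_2-1)\leq k^2/T^2.
\end{equation}
For $t\geq T$ the same lemma gives $0<\phi_2/\phi_1\leq\alpha$, and $\phi_j/\phi_1\leq k^2/T^2$ for $j\geq3$. Put $\xi=(k^2/T^2)\sum_{j\geq3}|c_j|$, so that $\xi\leq C\|g\|/T^2$. Then
\begin{equation}\label{eq:two}
\Bigl|\frac{p(t)}{\phi_1(t)}-c_1-c_2\frac{\phi_2(t)}{\phi_1(t)}\Bigr|\leq\xi\qquad(t\geq T).
\end{equation}
Since $p(T)\geq0$, we have $c_1+c_2\alpha\geq-\xi$.

{\em Case 1: $c_1\geq-\xi$.} Then $c_1+c_2a\geq-\xi$ for all $a\in[0,\alpha]$. By \eqref{eq:two}, $p+2\xi\phi_1\geq0$ on $[T,\infty)$. This also holds on $[0,T]$ by assumption. Take $\tilde g(t)=g(t)+2\xi\int_t^\infty\phi_1$.

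{\em Case 2: $c_1<-\xi$.} Then $c_2>0$, and $c_1+\xi=-ac_2$ for some $a\in(0,\alpha]$. Thus
\[
p+\xi\phi_1=c_2(\phi_2-a\phi_1)+\sum_{j\geq3}c_j\phi_j.
\]
Let $\psi$ have Laplace transform $\hat\psi(z)=\lambda_2\hat\phi_3(z)/(z+\lambda_2+a)$, where $\hat\phi_3=1$ if $k=2$. Direct calculation gives
\[
\hat\psi(z)-\hat\phi_2(z)+a\hat\phi_1(z)=\frac{a(\lambda_2-1+a)}{z+\lambda_2+a}\,\hat\phi_1(z).
\]
So $\psi-(\phi_2-a\phi_1)$ is nonnegative. By \eqref{eq:alpha}, its integral is at most $2k^2/T^2$. Define
\[
p^*=c_2\psi+\sum_{j\geq3}c_j\phi_j,\qquad g^*(t)=\int_t^\infty p^*.
\]
Then $p^*\geq p$, so $g^*$ is nonincreasing on $[0,T]$. Also
\[
\|g^*-g\|\leq\xi+2k^2c_2/T^2\leq C\|g\|/T^2.
\]
The function $p^*$ belongs to $E(\lambda_2+a,\lambda_3,\dots,\lambda_k)$. Sort these $k-1$ rates and put the rate $1$ in front. In the basis for this new list, the first coefficient of $p^*$ is zero. Hence Case 1 applies to $g^*$, and completes the proof.
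\end{proof}

\begin{lemma}\label{lem:shape}
Let $L\geq1$. If $g\in\cR_k$ has $\|g\|\leq1$ and rises by at most $e^{-L}$, there is a nonincreasing $\tilde g\in\cR_k$ with $\|g-\tilde g\|\leq C/L^2$.
\end{lemma}

\begin{proof}
We use induction on $k$. For $k=1$, either $g$ is nonincreasing or $\|g\|\leq e^{-L}$, so we can take $\tilde g=g$ or $\tilde g=0$.

Let $k\geq2$. We may assume that $L$ is large in terms of $k$, since otherwise $\tilde g=0$ suffices. Choose rates $\lambda_1\leq\dots\leq\lambda_k$ with $g\in E(\Lambda)$, and put $R=e^{L/(4k)}$.

{\em Case 1: $\lambda_{m+1}/\lambda_m\geq R$ for some $m$.} Write $g=g_1+g_2$, where $g_1\in E(\lambda_1,\dots,\lambda_m)$ and $g_2\in E(\lambda_{m+1},\dots,\lambda_k)$. Put
\[
N=\max\{\|g_1\|,\|g_2\|\},\qquad t_*=\sqrt R/\lambda_{m+1}.
\]
By Lemma \ref{lem:basis}(a) and (b), there is $\xi\leq CN/\sqrt R$ such that $g_1$ varies by at most $\xi$ on $[0,t_*]$ and $|g_2|\leq\xi$ on $[t_*,\infty)$. It follows that $\|g_1\|\leq1+2\xi$ and $\|g_2\|\leq2+2\xi$. For large $L$ this forces $N\leq3$.

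Now let $s\leq t$. To estimate $g_1(t)-g_1(s)$, replace each argument by its maximum with $t_*$ and compare with $g$. For $g_2$, use the minimum with $t_*$ instead. We find that both functions rise by at most $e^{-L}+5\xi$. For large $L$ this is at most $e^{-L/(9k)}$. Apply the induction hypothesis to $g_1/3\in\cR_m$ and $g_2/3\in\cR_{k-m}$. Three times the sum of the two approximations is the required $\tilde g$.

{\em Case 2: all ratios $\lambda_{m+1}/\lambda_m$ are less than $R$.} Rescale time so that $\lambda_1=1$. Then $\lambda_k\leq e^{L/4}$, and $\|g''\|\leq C\lambda_k^2$ by Lemma \ref{lem:basis}(a). For $s>0$,
\[
sg'(t)-C\lambda_k^2s^2\leq g(t+s)-g(t)\leq e^{-L}.
\]
Taking $s=e^{-L/2}/\lambda_k$ gives $g'\leq Ce^{-L/4}$. So for large $L$ the function $g+L^{-2}e^{-t}\in E(\Lambda)$ is nonincreasing on $[0,L/8]$. Apply Lemma \ref{lem:tail} with $T=L/8$.
\end{proof}

\subsection{The sharp rate}

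\begin{theorem}\label{thm:sharp}
Let $M_n(\eps)$ be the supremum of $d(D,\cS_n)$ over all discount functions with $\rho_n(D)\leq\eps$. Then $M_0(\eps)\leq18\eps$. For each $n\geq1$ there are constants $c_n,C_n>0$ such that
\[
\frac{c_n}{\log^2(1/\eps)}\ \leq\ M_n(\eps)\ \leq\ \frac{C_n}{\log^2(1/\eps)}\qquad\text{for }0<\eps\leq\tfrac12.
\]
\end{theorem}

\begin{proof}
The case $n=0$ is \eqref{eq:zero}. Let $n\geq1$ and $L=\log(1/\eps)$. Since $M_n$ is nondecreasing and at most one, it suffices to treat large $L$. The lower bound is Proposition \ref{prop:lower} with $\omega=1/L$.

For the upper bound, take $g$ from Lemma \ref{lem:real}. Then $\|g\|\leq2$. Apply Lemma \ref{lem:shape} to $g/2$, with $L/3$ in place of $L$, and double the result. This gives a nonincreasing $\tilde g\in\cR_k$ with $\|D-\tilde g\|\leq C/L^2$. In particular $\tilde g(0)>0$. As $\tilde g$ is analytic and vanishes at infinity, it is strictly decreasing and positive. Hence $\tilde g/\tilde g(0)\in\cS_n$. Its distance from $\tilde g$ is $|1-\tilde g(0)|\leq C/L^2$.
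\end{proof}

The upper bound carries over to Bell's original setting of risk, with marginal utility in the role of the discount function. Here a {\em lottery} $X$ takes finitely many nonnegative values, and $F_X$ is its distribution function.

\begin{corollary}
Let $u$ be strictly increasing, concave and continuously differentiable on $\R_+$, with $u'(0)=1$. Let $n\geq1$ and $0<\eps\leq1/2$. Suppose that there are no lotteries $X,Y$ and wealth levels $0\leq w_0<\dots<w_{n+1}$ with
\[
(-1)^i\bigl[\mathbb Eu(w_i+X)-\mathbb Eu(w_i+Y)\bigr]>\eps\int_0^\infty|F_X-F_Y|\,dt\quad\text{for all }i.
\]
Then $\|u'-v'\|\leq C_n/\log^2(1/\eps)$ for some nondecreasing concave $v$ under which any two lotteries are indifferent either at all wealth levels or at no more than $n$.
\end{corollary}

\begin{proof}
The expected utility difference at wealth $w$ is $(u')_\mu(w)$, where $d\mu=(F_Y-F_X)dt$. Up to a positive multiple, every compactly supported step density arises in this way. Approximating atoms by such densities gives $\rho_n(u')\leq\eps$.

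By Lemma \ref{lem:basic}(d), Theorem \ref{thm:sharp} applies to the discount functions $e^{-t/j}u'(t)$, $j=1,2,\dots$. Choose $g_j\in\cS_n$ within $C_n/\log^2(1/\eps)+1/j$ of them. Along a subsequence, the $g_j$ converge pointwise by Helly's theorem, and their characteristic polynomials, scaled to have coefficient vectors of length one, converge too. The limiting polynomial $P$ is nonzero, has degree at most $n+1$, and has only real roots.

The limit of the $g_j$ solves $P(\partial)g=0$ in distributions, so it agrees almost everywhere with a classical solution $g$. By continuity, $g$ is nonnegative and nonincreasing, and $\|u'-g\|\leq C_n/\log^2(1/\eps)$. Put $v(w)=\int_0^wg$. Each expected utility difference for $v$ solves the same equation, so it vanishes identically or has at most $n$ zeros.
\end{proof}

\section{The approximate one-switch property and impatience}\label{sec:DI}

Under DU, decreasing impatience is equivalent to log-convexity of $D$, and strictly increasing impatience to strict log-concavity \cite{anchugina, prelec}. For $n=1$, the examples in Proposition \ref{prop:lower} therefore have strictly increasing impatience. We now show that there are no such examples with decreasing impatience.

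We also treat {\em mixtures of exponentials}, that is, functions $D(t)=\int e^{-rt}d\nu(r)$ with $\nu$ a probability measure on $(0,\infty)$. These describe weighted populations of exponential discounters, and they include the hyperbolic functions $(1+at)^{-b}$ with $a,b>0$. The proof for mixtures combines Proposition \ref{prop:linear} with the classical construction of optimal quadrature for bounded analytic functions (see \cite{bojanov}).

\begin{theorem}\label{thm:DI}
Let $D$ be a discount function.
\begin{enumerate}[(a)]
\item If $D$ is log-convex, then $\rho_1(D)\leq d(D,\cS_1)\leq575\,\rho_1(D)$.
\item If $D$ is a mixture of exponentials, then for every $n\geq0$,
\[
\rho_n(D)\leq d(D,\cS_n)\leq2(2n+3)^2\rho_n(D).
\]
\end{enumerate}
The upper bounds hold with approximations that are mixtures of at most two, respectively $n+1$, exponentials.
\end{theorem}

\begin{proof}
The lower bounds follow from Lemma \ref{lem:basic}(b). For the upper bounds, observe that if $g$ is a nonzero combination of exponentials with nonnegative coefficients and $\|D-g\|\leq\eta$, then the mixture $g/g(0)$ is within $2\eta$ of $D$.

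{\em (a) Decreasing impatience.} Put $\eta=25\rho_1(D)$. We may assume $\eta<1$. Choose $g\in\cE_2$ with $\|D-g\|\leq\eta$, so that $g(0)>0$. If $g$ is a nonnegative combination of real exponentials, we are done.

Otherwise $g(0)g(2s)\leq g(s)^2$ for all $s$. Indeed, for $g=ae^{-\lambda_1t}+be^{-\lambda_2t}$ we have
\[
g(0)g(2s)-g(s)^2=ab\,(e^{-\lambda_1s}-e^{-\lambda_2s})^2.
\]
This is nonpositive for real rates with $ab<0$, and for conjugate rates. For $g=(a+bt)e^{-rt}$ the difference is $-b^2s^2e^{-2rs}$. Replacing $g$ by $D$ changes each product by at most $3\eta$, so
\begin{equation}\label{eq:double}
D(2s)\leq D(s)^2+6\eta\qquad(s\geq0).
\end{equation}

Rescale time so that $D(1)=1/e$. The function $x(t)=-\log D(t)-t$ is concave and vanishes at $0$ and $1$. So $0\leq x(t)\leq2x(1/2)$ on $[0,1]$, and $x\leq0$ on $[1,\infty)$. Put $y(t)=D(t)-e^{-t}$. On $[0,1]$, inequality \eqref{eq:double} with $s=1/2$ gives
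\[
0\leq-y(t)\leq1-e^{-2x(1/2)}\leq6e\eta.
\]
On $[1,\infty)$ we have $y\geq0$. Let $Y$ be its supremum there. By \eqref{eq:double},
\[
y(2s)\leq6\eta+(D(s)+e^{-s})\,y(s).
\]
The last term is nonpositive for $s\leq1$ and at most $2Y/e$ for $s\geq1$. Hence $Y\leq6\eta/(1-2/e)\leq23\eta$. Thus $D$ is within $23\eta=575\rho_1(D)$ of an exponential.

{\em (b) Mixtures.} We may assume that $\nu$ is not supported on $k$ points. For a rate list $\Lambda$ put
\[
J(\Lambda)=\int B_\Lambda(r)^2\,d\nu(r)=\int D_\Lambda\,d\beta_\Lambda.
\]
By Proposition \ref{prop:linear} and Lemma \ref{lem:test}(a), some list of length at most $k$ has $J\leq\eta:=(2k+1)^2\rho_n(D)$. For $r>0$,
\[
\Bigl|\frac{r-\lambda}{r+\lambda}\Bigr|^2=\frac{r^2+|\lambda|^2-2r\re\lambda}{r^2+|\lambda|^2+2r\re\lambda}.
\]
So replacing each rate by its modulus does not increase $J$. Now minimise $J$ over the compact set $[0,\infty]^k$, where a rate $0$ or $\infty$ contributes the factor one to $B_\Lambda^2$. The minimum exists by dominated convergence, and is at most $\eta$. At a minimiser $\Lambda$ all rates lie in $(0,\infty)$, since replacing $0$ or $\infty$ by such a rate strictly decreases $J$.

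The rates are also distinct. Suppose that two of them equal $\lambda$, and replace them by $\lambda e^{\pm2h}$. With $x=(r-\lambda)/(r+\lambda)$ and $H=\tanh h$, their contribution $x^4$ to the integrand becomes
\[
\Bigl(\frac{x^2-H^2}{1-x^2H^2}\Bigr)^2=x^4-2H^2x^2(1-x^4)+O(H^4),
\]
uniformly in $r$. Since $\nu$ is not supported on the rates, this decreases $J$ for small $h\neq0$, a contradiction.

Write $B=B_\Lambda$. The first-order conditions for the minimum are
\begin{equation}\label{eq:foc}
\int B(r)^2\frac{2r}{r^2-\lambda_j^2}\,d\nu(r)=0,\qquad j=1,\dots,k.
\end{equation}
Fix $t\geq0$ and $r>0$ different from the rates, and consider the function
\[
z\mapsto e^{-zt}\,\frac{B(r)^2}{B(z)^2}\,\frac{2r}{r^2-z^2}.
\]
It is $O(|z|^{-2})$ at infinity in the closed right half-plane, and at $z=iy$ its modulus is $2rB(r)^2/(r^2+y^2)$. By the residue theorem, the sum of its residues in that half-plane has modulus at most $B(r)^2$. There is a simple pole at $r$ and a double pole at each $\lambda_j$. We obtain
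\[
\Bigl|e^{-rt}-B(r)^2\sum_{j=1}^k\Bigl(\frac{e^{-\lambda_jt}}{B'(\lambda_j)^2}\frac{4r\lambda_j}{(r^2-\lambda_j^2)^2}+A_j(t)\frac{2r}{r^2-\lambda_j^2}\Bigr)\Bigr|\leq B(r)^2,
\]
where $A_j(t)$ is the residue of $e^{-zt}/B(z)^2$ at $\lambda_j$. After multiplication by $B(r)^2$, each term extends to a bounded continuous function of $r>0$. Integrate with respect to $\nu$. The terms in $A_j(t)$ vanish by \eqref{eq:foc}, and we are left with
\[
\Bigl\|D-\sum_{j=1}^ka_je^{-\lambda_jt}\Bigr\|\leq\eta,\qquad
a_j=\int\frac{4r\lambda_jB(r)^2}{B'(\lambda_j)^2(r^2-\lambda_j^2)^2}\,d\nu(r)>0.
\]
The observation at the start of the proof now applies.
\end{proof}

\section{Discussion}\label{sec:disc}

The results say what can be inferred, under DU, from the absence of noticeable double switches. With decreasing impatience, a mixture of two exponentials fits with an error proportional to the size of the switches that could have been missed. Without that assumption, the same accuracy requires the damped cosines as well. If only the exact one-switch functions are admitted, a guaranteed fit within $\eta$ requires double switches to be excluded down to a size that is exponentially small in $1/\sqrt\eta$. This suggests fitting the whole family $\cE_2$, which has no more parameters than $\cR_2$.

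The definition of $\rho_n(D)$ uses unbounded time, but little is lost by restricting the dates and the delays to $[0,T]$. A margin that involves a delay beyond $T$ is at most $D(T)$, and deleting the outcomes dated after $T$ changes a margin by at most $D(T)$. So the restricted index is within $D(T)$ of $\rho_n(D)$.

Two questions are left open. The best constant in the last assertion of Proposition \ref{prop:linear} lies between $(2n+3)/2$ and $(2n+3)^2$, and we do not know its order of growth. We have also taken the DU representation to be exact, and have not studied preferences for which additivity across dates holds only approximately.

\begin{thebibliography}{99}

\bibitem{abbas} A.~E. Abbas and D.~E. Bell. Ordinal one-switch utility functions. {\em Operations Research}, 63:1411--1419, 2015.

\bibitem{aak} V.~M. Adamyan, D.~Z. Arov and M.~G. Krein. Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur--Takagi problem. {\em Mathematics of the USSR-Sbornik}, 15:31--73, 1971.

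\bibitem{anchugina} N.~Anchugina. One-switch discount functions. arXiv:1702.02254, 2017.

\bibitem{bs} L.~Baratchart and F.~Seyfert. An $L^p$ analog to AAK theory for $p\geq2$. {\em Journal of Functional Analysis}, 191:52--122, 2002.

\bibitem{bell} D.~E. Bell. One-switch utility functions and a measure of risk. {\em Management Science}, 34:1416--1424, 1988.

\bibitem{bojanov} B.~D. Bojanov. Best quadrature formula for a certain class of analytic functions. {\em Zastosowania Matematyki}, 14:441--447, 1974.

\bibitem{boyd} S.~Boyd and J.~Doyle. Comparison of peak and RMS gains for discrete-time systems. {\em Systems \& Control Letters}, 9:1--6, 1987.

\bibitem{ce} C.~P. Chambers and F.~Echenique. Decision theory and the ``almost implies near'' phenomenon. arXiv:2502.07126, version of January 2026.

\bibitem{cumani} A.~Cumani. On the canonical representation of homogeneous Markov processes modelling failure-time distributions. {\em Microelectronics Reliability}, 22:583--602, 1982.

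\bibitem{fan} K.~Fan. A generalization of Tucker's combinatorial lemma with topological applications. {\em Annals of Mathematics}, 56:431--437, 1952.

\bibitem{fm} S.~D. Fisher and C.~A. Micchelli. The $n$-width of sets of analytic functions. {\em Duke Mathematical Journal}, 47:789--801, 1980.

\bibitem{glover} K.~Glover, R.~F. Curtain and J.~R. Partington. Realisation and approximation of linear infinite-dimensional systems with error bounds. {\em SIAM Journal on Control and Optimization}, 26:863--898, 1988.

\bibitem{mcclure} S.~M. McClure, K.~M. Ericson, D.~I. Laibson, G.~Loewenstein and J.~D. Cohen. Time discounting for primary rewards. {\em Journal of Neuroscience}, 27:5796--5804, 2007.

\bibitem{newman} D.~J. Newman. Derivative bounds for M\"untz polynomials. {\em Journal of Approximation Theory}, 18:360--362, 1976.

\bibitem{prelec} D.~Prelec. Decreasing impatience: a criterion for non-stationary time preference and ``hyperbolic'' discounting. {\em Scandinavian Journal of Economics}, 106:511--532, 2004.

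\bibitem{shulman96} E.~Shulman. Group representations and stability of functional equations. {\em Journal of the London Mathematical Society}, 54:111--120, 1996.

\bibitem{shulman13} E.~Shulman. Addition theorems and related geometric problems of group representation theory. {\em Banach Center Publications}, 99:155--172, 2013.

\end{thebibliography}

\end{document}
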